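\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{A short convergence proof for the generalized SOR method\\
for complex symmetric linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Salkuyeh, Hezari and Edalatpour found the convergence interval, the optimal
parameter and the optimal convergence factor of the generalized successive
overrelaxation (GSOR) method for complex symmetric linear systems. We derive
all three from one application of the parallelogram law, which gives the mean
of the moduli of each pair of eigenvalues of the iteration matrix. The proof
uses no root-location criterion, no formula for the eigenvalues and no
distinction between real and nonreal eigenvalues. It keeps the original
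hypotheses and also shows that the optimal parameter is unique.
\end{abstract}

\noindent\textbf{Keywords:} complex symmetric systems, SOR, optimal parameter,
parallelogram law.

\section{Introduction}

We are concerned with the linear system
\begin{equation}\label{sys}
(W+iT)u=b,\qquad u,b\in\mathbb{C}^n,
\end{equation}
in which $W,T\in\mathbb{R}^{n\times n}$ are symmetric and $W$ is positive
definite. The matrix $T$ may be indefinite or singular. Throughout, $\rho$
denotes the spectral radius and
\[
S=W^{-1}T,\qquad \sigma=\rho(S).
\]

Salkuyeh et al.\ in \cite{SHE} applied block SOR with parameter $\alpha$ to the
real form of (\ref{sys}) and called the result the GSOR method. Their
Theorem~1 says that it converges exactly for $0<\alpha<2/(1+\sigma)$. Their
Theorem~2 says that the best parameter is $\alpha^*=2/(1+\sqrt{1+\sigma^2})$,
with convergence factor $1-\alpha^*$. Hezari et al.\ in \cite{PGSOR} built a
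preconditioned method on these two theorems. Both belong to Young's theory of
two-cyclic matrices \cite{Young}, in the case of purely imaginary Jacobi
eigenvalues. For earlier treatments of nonreal Jacobi eigenvalues, see Kredell
\cite{Kredell} and Niethammer \cite{Niethammer}.

The proofs known to us attach a quadratic equation to each eigenvalue $\mu$ of
$S$ and study its root of largest modulus. The convergence interval is usually
obtained from the Schur--Cohn test, as in \cite{HLV,SHE}. For the optimal
parameter there are two standard arguments. The geometric one, due to Varga
\cite{Varga} and used in \cite{LM,SHE}, follows the intersections of a moving
line with a parabola until they merge, and then passes to an envelope over
$\mu$. The algebraic one \cite{Young} solves the quadratic, separates real from
nonreal roots, and examines how the larger modulus varies with $\mu$ and
$\alpha$. Goujaud et al.\ in \cite[Section~2.1]{GTD} present the latter
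argument for the closely related heavy-ball method, and deduce the level sets
of its convergence factor.

In this paper we study the \emph{mean} of the two moduli instead of the larger
one. The mean has a radical-free expression that is valid whether or not the
roots are real. Together with the product of the moduli it decides
convergence. It is also a lower bound for the convergence factor, and this
bound is attained at its own minimum point. Thus a single identity replaces
both the Schur--Cohn test and the analysis of the roots.

The ingredients are classical. The product of the moduli underlies Kahan's
bound $|1-\alpha|$ for the convergence factor \cite{Kahan}. The companion
matrix below expresses the link between two-cyclic SOR and second-order
Richardson iteration found by Golub and Varga \cite{GV}, and a reduction to
$2\times2$ blocks was used by Golub and de Pillis \cite{GP}. Locating two
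complex numbers $z,w$ by means of $|z+w|^2$ and $|z-w|^2$ is familiar from the
theory of the symmetrized bidisc; see Agler and Young \cite{AY}. Our
contribution is the deduction of both theorems from the mean modulus, which we
have not seen elsewhere.

Section~2 contains the complete proof, which relies on none of the works just
cited. Section~3 illustrates it with an exact example, and Section~4 concludes.

\section{The new proof}

With $u=x+iy$ and $b=p+iq$, where $x,y,p,q$ are real, (\ref{sys}) becomes
\[
\begin{pmatrix}W&-T\\ T&W\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}
=\begin{pmatrix}p\\ q\end{pmatrix}.
\]
For real $\alpha\neq0$, the GSOR iteration is
\begin{equation}\label{gsor}
\left\{
\begin{aligned}
Wx^{(k+1)}&=(1-\alpha)Wx^{(k)}+\alpha Ty^{(k)}+\alpha p,\\
Wy^{(k+1)}&=(1-\alpha)Wy^{(k)}-\alpha Tx^{(k+1)}+\alpha q.
\end{aligned}\right.
\end{equation}
Substitution of the first line into the second gives the iteration matrix
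\begin{equation}\label{square}
\mathcal{G}_\alpha=
\begin{pmatrix}
(1-\alpha)I&\alpha S\\
-\alpha(1-\alpha)S&(1-\alpha)I-\alpha^2S^2
\end{pmatrix}
=-\begin{pmatrix}0&I\\ (\alpha-1)I&-\alpha S\end{pmatrix}^{2}.
\end{equation}
As for any stationary method, convergence from every initial guess is
equivalent to $\rho(\mathcal{G}_\alpha)<1$.

\begin{lemma}\label{pair}
The eigenvalues $\mu_1,\dots,\mu_n$ of $S$ are real. The moduli of the $2n$
eigenvalues of $\mathcal{G}_\alpha$ form $n$ pairs $r_j,s_j$ such that
\begin{equation}\label{key}
r_js_j=(1-\alpha)^2,\qquad
\frac{r_j+s_j}{2}
=\max\Bigl\{1-\alpha,\ \tfrac12\alpha^2\mu_j^2+\alpha-1\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
If $Sv=\mu v$ with $v\neq0$, then $\mu=v^*Tv/v^*Wv$ is real. Bring $S$ to
triangular form by a similarity and interleave the coordinates of $x$ and $y$.
The matrix being squared in (\ref{square}) becomes block triangular, with
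diagonal blocks
\[
\begin{pmatrix}0&1\\ \alpha-1&-\alpha\mu_j\end{pmatrix},\qquad j=1,\dots,n.
\]
The eigenvalues $z,w$ of the $j$th block satisfy $z+w=-\alpha\mu_j$ and
$zw=1-\alpha$. They give the eigenvalues $-z^2,-w^2$ of $\mathcal{G}_\alpha$,
of moduli $r_j=|z|^2$ and $s_j=|w|^2$. Hence $r_js_j=(1-\alpha)^2$, and the
parallelogram law yields
\begin{align*}
2(r_j+s_j)=|z+w|^2+|z-w|^2
&=\alpha^2\mu_j^2+\bigl|\alpha^2\mu_j^2-4(1-\alpha)\bigr|\\
&=\max\bigl\{4(1-\alpha),\ 2\alpha^2\mu_j^2-4(1-\alpha)\bigr\}.\qedhere
\end{align*}
\end{proof}

The convergence interval can be read off from (\ref{key}).

\begin{theorem}\label{t1}
Suppose that $W$ is symmetric positive definite and $T$ is symmetric. The
iteration (\ref{gsor}) converges from every initial guess if and only if
\[
0<\alpha<\frac{2}{1+\sigma}.
\]
\end{theorem}

\begin{proof}
The nonnegative numbers $r_j,s_j$ are both below $1$ exactly when $r_js_j<1$
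and $(1-r_j)(1-s_j)>0$. By (\ref{key}), the first condition is $0<\alpha<2$,
and
\[
(1-r_j)(1-s_j)=1+r_js_j-(r_j+s_j)
=\min\bigl\{\alpha^2,\ (2-\alpha)^2-\alpha^2\mu_j^2\bigr\}.
\]
For $0<\alpha<2$, this is positive for all $j$ exactly when
$\alpha\sigma<2-\alpha$.
\end{proof}

The same identity gives the optimal parameter.

\begin{theorem}\label{t2}
Under the hypotheses of Theorem~\ref{t1}, the unique minimizer of
$\rho(\mathcal{G}_\alpha)$ over all real $\alpha\neq0$ is
\[
\alpha^*=\frac{2}{1+\sqrt{1+\sigma^2}},
\qquad\text{and}\qquad
\rho(\mathcal{G}_{\alpha^*})=1-\alpha^*<1.
\]
\end{theorem}

\begin{proof}
The larger of two numbers is at least their mean. So (\ref{key}), for an index
$j$ with $|\mu_j|=\sigma$, gives
\begin{equation}\label{low}
\rho(\mathcal{G}_\alpha)\ \ge\ m(\alpha):=
\max\Bigl\{1-\alpha,\ \tfrac12\alpha^2\sigma^2+\alpha-1\Bigr\}.
\end{equation}
The two entries agree at $\alpha^*$, which is the positive solution of
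$\alpha^2\sigma^2=4(1-\alpha)$. The first is strictly decreasing, and the
second is strictly increasing for $\alpha>0$. Therefore
$\rho(\mathcal{G}_\alpha)>1-\alpha^*$ whenever $\alpha\neq\alpha^*$.

At $\alpha=\alpha^*$, since $\mu_j^2\le\sigma^2$, the maximum in (\ref{key}) is
$1-\alpha^*$ for every $j$. Each pair then has mean $1-\alpha^*$ and product
$(1-\alpha^*)^2$, so $r_j=s_j=1-\alpha^*$.
\end{proof}

This finishes the proof of Theorems~1 and~2 of \cite{SHE}. Zero eigenvalues,
repeated eigenvalues and the case $\sigma=0$ required no separate treatment.
Lemma~\ref{pair} also puts the classical piecewise expression for the
convergence factor into one formula.

\begin{corollary}
For every real $\alpha\neq0$, with $m(\alpha)$ as in (\ref{low}),
\[
\rho(\mathcal{G}_\alpha)=m(\alpha)+\sqrt{m(\alpha)^2-(1-\alpha)^2}.
\]
\end{corollary}

\begin{proof}
The larger of two nonnegative numbers with mean $m$ and product $(1-\alpha)^2$
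is $m+\sqrt{m^2-(1-\alpha)^2}$. This increases with $m$, and the largest of the
means in (\ref{key}) is $m(\alpha)$.
\end{proof}

\begin{corollary}
If $\sigma=0$, then $\alpha^*=1$ and $\rho(\mathcal{G}_{\alpha^*})=0$. If $T$
is positive semidefinite, then $\sigma$ may be replaced throughout by the
largest eigenvalue of $S$.
\end{corollary}

\begin{proof}
The first claim is a case of Theorem~\ref{t2}. For the second, every eigenvalue
$v^*Tv/v^*Wv$ of $S$ is nonnegative.
\end{proof}

The hypotheses on $W$ and $T$ served only to make $W$ invertible and the
spectrum of $S$ real. Both theorems therefore hold for any real matrices $W,T$
with these two properties, even if $S$ is not diagonalizable.

\section{A numerical example}

Experiments on large systems are reported in \cite{SHE}. The following example
can be checked by hand and is not part of the proof.

\begin{example}
Take $n=1$, $W=4$ and $T=3$, so that $\sigma=3/4$. The convergence interval is
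$(0,8/7)$ and $\alpha^*=8/9$. Table~\ref{tab} lists the two moduli and their
mean for five values of $\alpha$. Up to $\alpha^*$ the moduli coincide, and the
bound (\ref{low}) is exact. Beyond $\alpha^*$ they separate, but their mean
already exceeds $1/9$. This is why the larger modulus never has to be computed
in the proof of Theorem~\ref{t2}.
\end{example}

\begin{table}[ht]
\centering
\caption{Moduli of the eigenvalues of $\mathcal{G}_\alpha$ for $W=4$, $T=3$.}
\label{tab}
\medskip
\begin{tabular}{lccccc}
\hline
$\alpha$ & $1/2$ & $8/9$ & $10/11$ & $1$ & $8/7$\\
\hline
smaller modulus & $1/2$ & $1/9$ & $4/121$ & $0$ & $1/49$\\
mean $m(\alpha)$ & $1/2$ & $1/9$ & $137/968$ & $9/32$ & $25/49$\\
$\rho(\mathcal{G}_\alpha)$ & $1/2$ & $1/9$ & $1/4$ & $9/16$ & $1$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}

The GSOR iteration matrix is minus the square of a block companion matrix, so
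the parallelogram law gives the mean modulus of each pair of its eigenvalues.
The convergence interval then follows from the sign of $(1-r_j)(1-s_j)$, and
the optimal parameter is the point where a decreasing line meets an increasing
parabola.

\end{document}
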